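\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Fb}{\mathrm{Fb}}
\newcommand{\HN}{\mathcal H_N}
\newcommand{\E}{\mathbb E}

\begin{document}
\begin{center}
{\sffamily\bfseries\LARGE The price of certifying recurrence from behavior\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{10pt}

\noindent\textbf{Several theories of consciousness, and the assessments of machines built on them, ask whether a network is recurrent \cite{iit,lamme,butlin}. Behavior is widely thought unable to answer, because a recurrent network can be unfolded into a feed-forward twin with the same outputs \cite{doerig,hanson,source}. Here we show that behavior does answer once the number of units is bounded, and we determine the price. Take almost any Boolean network of $n$ units with one input line, and allow as rivals all stochastic networks of at most $N$ binary units, where $N$ is much larger than $n$ but subexponential in it. Certifying recurrence then takes $(1+o(1))N^2/2n$ steps. Shorter trials carry no evidence, however many are run, whereas a single slightly longer trial is decisive. Twice that price certifies a loop of nearly $n$ units. With $m$ input lines, behavior also forces the loop to survive the removal of order $nm/N$ units, and forces order $n^2m/N^2$ bits per step to flow backwards; neither order can be improved. An explicit arithmetic task, which noisy networks can perform, certifies such loops within a constant factor of the optimal price.}

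\vspace{8pt}
\noindent According to the unfolding argument, no input--output experiment can reveal feedback, since whatever a recurrent network does during the experiment can also be done without it \cite{doerig}. If so, a theory that ties consciousness to recurrent structure concerns a property on which behavior has no bearing. The same difficulty meets anyone who must audit the architecture of a model through its interface.

He, Wu, Wang, Kong and Peng recently gave such questions a statistical form \cite{source}. They call a test a certificate if its error is controlled under every mechanism that falsifies the claim, and they show that certificates exist precisely when the information distance $D^\ast$ to those mechanisms is positive. Unfolding is their main example of zero distance: any $n$ units can be imitated for $T$ steps by a feed-forward network of $n(T+1)$ units. In that construction the experiment is fixed first and the twin is built to outlast it. An experimenter meets the opposite order. The system already exists and has some size, and the experiment can be chosen afterwards.

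Here we solve the problem in that order. The rivals are restricted only in size. Each of their units may compute an arbitrary stochastic function, see the input and keep its own state, and their depth is unlimited. For almost every Boolean network we locate, to leading order, the trial length at which $D^\ast$ ceases to be zero, and we find how much feedback behavior can establish beyond that length.

\section*{Results}

\subsection*{A square law for behavioral evidence}
A \emph{loop} is a set of units each of which can reach every other along the connections within the set. A network is feed-forward if it has no loop of more than one unit. In integrated information theory (IIT), only a loop can have positive integrated information \cite{iit,portillo}. The claim to be certified is that the system contains a loop of more than $k$ units. The experimenter supplies $m$ input bits per step, reads one output bit, and knows only that the system has at most $N$ units.

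Fix $m$, and suppose that $n=o(N)$ and $\log(N/\alpha)=o(n)$, where $\alpha$ is the error level. We prove that for almost every Boolean network of $n$ units the least number of steps that certifies the claim is
\begin{equation}\label{eq:law}
\{1+o(1)\}\ \frac{N^2}{2m\,\max\{n-k,\ n/2\}}
\end{equation}
(Theorem~\ref{thm:law}). This holds from $k=1$ up to $k=n-O(\log(N/\alpha))$. The optimal experiment feeds random inputs and checks the last few outputs against those of the known network.

Three features of equation~\eqref{eq:law} stand out. First, it does not contain $\alpha$, because the evidence arrives all at once. For $n=10^6$, $N=10^9$ and $m=k=1$, trials of $4.97\times10^{11}$ steps are blind, and one trial of $5.12\times10^{11}$ steps has error at most $2^{-200}$. Second, a loop of almost $n$ units costs only twice as much to certify as any feedback at all. Third, read in the other direction, it gives the cost of unfolding: the smallest feed-forward twin that lasts $T$ steps has $(1+o(1))\sqrt{2nmT}$ units.

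\subsection*{Silence: twins reuse their units}
A feed-forward network cannot, in general, update an $n$-bit state in place, but it can write the new state into a fresh register further downstream. It can also postpone this by storing recent inputs upstream, in the registers it has already used. The $j$-th register has $jn$ spent units before it and therefore lasts about $jn/m$ steps. Summing over $N/n$ registers gives $N^2/2nm$. If loops of $k$ units are allowed, consecutive registers can overlap in up to $\min\{k,n/2\}$ units, which gives the denominator of equation~\eqref{eq:law}. Until the registers run out the imitation is exact, for every Boolean network and every input.

\subsection*{Evidence: the state is pushed downstream}
The main work is to show that no rival does better. Order its units along the flow of information, and suppose that the first $M$ of them say almost nothing about the current state of the network being imitated. The next units, slightly fewer than $n$ of them, cannot hold the whole state, so many candidate states remain. Now supply slightly more random input bits than this enlarged group can store. The group cannot remember the inputs, and it does not know to which candidate it should apply them. Afterwards it, too, says almost nothing about the state. The argument repeats until it has covered the whole rival (Lemma~\ref{lem:sweep}).

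The middle step requires that no partial record of the inputs helps to predict where the candidates go. For a random network we prove a strong form of this. Apart from one rare set of input words, fixed in advance, fewer than $2^n$ words can steer a given spread-out set of candidates into a given small set of states, although the words may have far more than $n$ bits (Lemma~\ref{lem:random}). This is what makes the constant in equation~\eqref{eq:law} exact.

\subsection*{Amount: how much feedback behavior can establish}
A loop might hang on a single unit, or on connections too weak to matter. We therefore price two stronger claims (Theorem~\ref{thm:amount}).

The first is that a loop of more than $3n/4$ units survives the deletion of any $b$ units. For almost every network this can be certified when $Nb\le c\,nm$, where $c$ is an absolute constant. When $Nb\ge24\,nm$ it cannot be certified at any price, because a twin that sends all its feedback through $b$ units then behaves identically for ever.

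The second claim makes no reference to wiring. For an ordering of the units, measure the transfer entropy \cite{schreiber} that flows backwards across each cut, and take the largest value. The feedback rate of a network is the minimum of this over orderings. Every network of at most $N$ units that reproduces the behavior has a feedback rate of at least a constant times $n^2m/N^2$ bits per step, and some twin has a rate of at most $16n^2m/N^2$. When $N$ and $m$ are of the order of $n$, a single output bit thus reveals that a constant fraction of the system's capacity flows backwards at each step, on average.

\subsection*{One explicit task}
A random network has an exponentially long description. For loops and their robustness, a short one serves as well (Theorem~\ref{thm:explicit}). The system is shown the coefficients of random polynomials over the field of $2^n$ elements and must evaluate each at the value of the previous one. Horner's rule does this with $2n+1$ units, and $O(n)$ units suffice if every unit errs with a constant probability below $1/4$. After $O(N^2/n^2+n)$ steps, success certifies a loop of more than $3n/4$ units. The experimenter performs one field multiplication per step.

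\section*{Discussion}
The unfolding argument needs an unlimited supply of units. Under a bound on size, recurrence is a behavioral claim with a computable price, and the bound can be very generous: the results hold for $N$ up to $2^{cn}$. Some exponential limit is necessary, since a rival with many times $n2^n$ units can tabulate the fate of every state at once (Proposition~\ref{prop:huge}).

Earlier work approaches the question from three sides. Within consciousness science, Usher \cite{usher} argued from the dynamics of perturbed networks that unfolding does not preserve behavior. Hanson and Walker \cite{hanson} built twins by cascade decomposition \cite{krohn}. Portillo and Soler-Toscano \cite{portillo} studied twins that are exact for all time, obtaining group-theoretic obstructions and a lower bound on size that is logarithmic in the inverse noise level. Such obstructions need not yield a short experiment: a counter modulo three has no exact binary twin, but a binary clock imitates it for exponentially long.

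The closest results concern layered sequence models \cite{merrill,shak,zubic}. Zubi\'c, Li, Wang and Scaramuzza \cite{zubic} used pointer chasing \cite{nw} to show that small state-space layers with affine updates cannot compose many more functions than there are layers, and they gave a pipeline that spends one layer per function. A binary unit is affine in its own state, so their theorem already yields a test of polynomial length for $k=1$. Their functions are presented as tables, and an $n$-bit state costs $2^n$ inputs per composition. What is added here is the exact price, its validity for almost every network, the certification of large loops at polynomial cost, and the two laws for the amount of feedback.

The method descends from cryptography with bounded storage \cite{maurer,nz} and bounded leakage \cite{dp}, where an adversary is given more randomness than it can keep. The property that we prove for random networks is a relative of two-source extraction \cite{cg}. A memory bound has similarly been used to test whether a device is quantum \cite{malavolta}.

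The results apply to sequence models of finite precision. A stack of layers whose channels hold at most $k$ bits each, and do not read one another within a layer, has no loop larger than $k$. With $N$ bits of state it fails after the time in equation~\eqref{eq:law}, whatever its depth, its gates or its training.

There are limits. We certify feedback, which IIT requires, and not a value of its integrated information $\varphi$; the current version of the theory assigns $\varphi=0$ to every deterministic system \cite{portillo}. `Almost every' refers to uniformly random truth tables, not to trained networks, and our twins are built for deterministic networks. Units of unbounded precision are excluded, and nothing is certified about a system that can store the entire experiment. The two laws for the amount of feedback are determined only up to constant factors.

\section*{Methods}
All results are proved in the Supplementary Information. Note~1 defines networks, claims and prices. Note~2 states the theorems and proves them. Lower bounds on the price come from explicit twins. Upper bounds come from one lemma, which is applied to random networks and to the polynomial task. Apart from elementary inequalities of probability and information, the only result quoted without proof is the coding theorem for the binary symmetric channel, used for the noisy version of the task. The numerical example is Theorem~\ref{thm:law} with $r=600$.

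\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\sffamily\bfseries\Large Supplementary Information}\end{center}

\section*{Supplementary Note 1\quad Networks, claims and prices}

\paragraph{Networks.} Logarithms are to base two. Inputs are letters of $\Sigma=\{0,1\}^m$. A \emph{network} has binary units, an arbitrary initial law and kernels $K_i$. Given its state $X_t$ and the letter $u_t$, its units update independently, unit $i$ with law $K_i(\cdot\mid X_t,u_t)$. One unit is the output. Unit $i$ \emph{reads} unit $j$ if $K_i$ depends on the $j$-th coordinate of the state. A \emph{loop} is a strongly connected set in the resulting directed graph. A network is \emph{feed-forward} if its loops are single units, so that units may read themselves, as in refs.~\cite{hanson,portillo}.

\paragraph{Rules and twins.} Let $S=\{0,1\}^n$. A \emph{rule} is a map $\delta:S\times\Sigma\to S$, regarded as a deterministic network of $n$ units that starts at $0$ and has its first unit as output. A word $w$ induces a map $\delta_w:S\to S$. A \emph{twin} of $\delta$ for horizon $T$ is a network with the same outputs on every word of length at most $T$.

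\paragraph{Claims.} The claim $\Rec(k,b)$ says that, whichever $b$ or fewer units are deleted, a loop of more than $k$ units remains. We write $\HN(k,b)$ for the set of networks with at most $N$ units that falsify it.

\begin{definition}[Price]
A behavioral experiment may reset the system and feed it letters, chosen adaptively and possibly at random. It sees the output after each letter and pays one step per letter. Following ref.~\cite{source}, it is a \emph{certificate of level $\alpha<1$} for $\Rec(k,b)$ if it asserts the claim with probability at most $\alpha$ on every member of $\HN(k,b)$. The \emph{price} at $\delta$ is the least number of steps within which some such certificate is sure to assert the claim on $\delta$.
\end{definition}

\begin{definition}[Feedback rate]
Drive a network of at most $N$ units with independent uniform letters for $H=N^2$ steps. For an ordering of its units, let $X^{\le j}$ be the state of the first $j$ units and $X^{>j}$ that of the others. Put
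\[
\iota_t(j)=I\bigl(X^{\le j}_{t+1};X^{>j}_t\bigm|X^{\le j}_t,u_t\bigr),\qquad
\Fb=\min_{\text{orderings}}\ \max_j\ \frac1H\sum_{t<H}\iota_t(j).
\]
\end{definition}

\paragraph{Parameters.} One positive integer $r$ controls all error terms. We assume
\begin{equation}\label{eq:par}
n,m\le N,\qquad 20\log N\le r\le n/64,
\end{equation}
and put
\[
q=2^r,\qquad L=q^{1/10},\qquad h=32r.
\]
Then $L\ge N^2\ge2^{12}$ and $2^n\ge q^{64}$, which is all that is needed for the comparisons between powers of $q$ below. A \emph{list} is a subset of $S$ with at most $2^n/q^4$ elements. A \emph{spread measure} is a measure on $S$ with total mass at most one and all atoms at most $q^{-12}$.

\paragraph{The test.} The \emph{test of length $T$} for $\delta$ feeds $T$ independent uniform letters. It asserts the claim if at least three quarters of the last $h$ outputs agree with those of $\delta$.

\section*{Supplementary Note 2\quad Theorems and proofs}

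\subsection*{2.1\quad The square law}

\begin{theorem}[The price of recurrence]\label{thm:law}
Assume \eqref{eq:par}, let $1\le k\le n-16r$, and put $d=\max\{n-k,\lceil n/2\rceil\}$ and
\[
T_-=\frac{(N-3n)^2}{2md},\qquad
T_+=\Bigl\lceil\frac{N^2}{2m(d-16r)}+\frac{7N}m+\frac{5N}n\Bigr\rceil+32r .
\]
\begin{enumerate}[label=(\roman*)]
\item \emph{Silence.} If $N\ge3n$, every rule has a twin in $\HN(k,0)$ for horizon $T_-$. Hence a certificate of level $\alpha$ that takes at most $T_-$ steps between resets asserts $\Rec(k,0)$ on that rule with probability at most $\alpha$.
\item \emph{Evidence.} For all but a fraction $2^{-r}$ of the rules, the test of length $T_+$ is a certificate of level $2^{-r/3}$ for $\Rec(k,b)$, for every $0\le b\le rm/(6N)$.
\item \emph{Price.} Let $n\to\infty$ with $m$ fixed, $n=o(N)$ and $\log(N/\alpha)=o(n)$, and take $r=\lceil20\log(N/\alpha)\rceil$. For a fraction $1-o(1)$ of the rules, the price of $\Rec(k,0)$ is $\{1+o(1)\}N^2/(2md)$.
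\end{enumerate}
\end{theorem}

Part (iii) follows from the other two, because $\delta$ always passes its own test, $2^{-r/3}\le\alpha$, and both $T_-$ and $T_+$ equal $\{1+o(1)\}N^2/(2md)$. We prove (i) now and (ii) in Sections 2.2--2.4.

\paragraph{Proof of (i).} The construction works for any integer $d$ with $n/2\le d\le n$. The twin consists, in this order, of a clock, a tape of $N-n$ cells and an output unit, all initially zero. The clock is a binary counter of $\lceil2\log N\rceil\le n-1$ units, each of which reads only itself and the less significant ones. It supplies the time up to $T_-<N^2$.

\emph{Operation.} Register $j$ consists of the cells $jd+1,\dots,jd+n$, for $0\le j\le J=\lfloor(N-2n)/d\rfloor$. Phase $j$ lasts $\lfloor jd/m\rfloor+1$ steps and begins with the current state of $\delta$ in register $j$. At each step of the phase but the last, the input letter is written into the next $m$ cells among $1,\dots,jd$. At the last step, if $j<J$, register $j+1$ receives the new state of $\delta$, computed from register $j$, the stored letters and the current letter. Cells otherwise keep their values. At every step the next state of $\delta$ is thus a function of the clock, the tape and the current letter, and the output unit computes its first bit. The total length of the phases is at least
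\[
\sum_{j=0}^J\frac{jd}m\ \ge\ \frac{(Jd)^2}{2md}\ \ge\ T_- .
\]

\emph{Wiring.} A cell of register $j+1$ needs to read only cells up to $jd+n$ in order to be written. So a cell reads a later cell only if both lie in one of the intervals $((j+1)d,\,jd+n]$. These intervals have $n-d\le d$ cells each and are therefore disjoint. Every loop of more than one unit lies within one of them, and $n-d\le k$.

An experiment that stays within the horizon sees the same data from $\delta$ and from the twin, which gives the last statement. \qed

\subsection*{2.2\quad Pushing the state out of a rival}

\begin{definition}[Mixing]
Let a random word $W$ determine a map $f_W:S\to S$. We say that $f_W$ \emph{mixes against $M$ bits} if there is a set of words, called \emph{tame}, of probability at least $1-1/q$, such that for every spread measure $\nu$ and every list $E$,
\[
\Pr\bigl\{W\text{ is tame and }\nu(f_W^{-1}E)>1/q\bigr\}\ \le\ 2^{-M}/q .
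\]
\end{definition}

In the next lemma a \emph{rival} is any system of binary units whose state is a function of the past inputs and of a seed $\xi$ independent of all inputs, and whose future outputs are a function of $\xi$, its present state and the future inputs. Every network is a rival: let $\xi$ hold the initial state and one uniform number per unit and step, to be compared with the firing probability. In this representation a unit's next value depends only on $\xi$, the letter and the units that it reads.

\begin{lemma}[Sweep]\label{lem:sweep}
Let the input consist of independent random words $W_0,W_1,\dots,W_J,V$ of fixed lengths, with $1\le J\le L$ and $V$ of length $h$. Let $s_0\in S$ be a function of $W_0$, let $s_i=f_{W_i}(s_{i-1})$, and let $V$ determine a map $o_V:S\to\{0,1\}^h$. Assume:
\begin{enumerate}[label=(\alph*)]
\item $\Pr\{s_0\in E\}\le1/q$ for every list $E$;
\item $f_{W_i}$ mixes against $M_i$ bits, for $1\le i\le J$;
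\item $\Pr\{o_V(s)=o_V(s')\}\le2^{-h}+q^22^{-n}$ for independent uniform $s,s'\in S$.
\end{enumerate}
Let a rival have sets of units $\emptyset=P_0\subseteq P_1\subseteq\dots\subseteq P_J$, the last containing all its units, such that for $1\le i\le J$:
\begin{enumerate}[label=(\alph*),start=4]
\item $|P_i|\le M_i$ and $|P_i\setminus P_{i-1}|\le n-16r$;
\item the state of $P_i$ just after $W_i$ is a function of $\xi$, its state just before $W_i$, the word $W_i$ and an arbitrary further variable $Y_i$ with at most $\sqrt q$ values.
\end{enumerate}
Then the outputs of the rival during $V$ agree with $o_V(s_J)$ in at least $3h/4$ places with probability at most $q^{-1/3}$.
\end{lemma}

\begin{proof}
Fix $\xi$. Let $Z_i$ be the state of $P_i$ just after $W_i$. Let $p_i$ be the maximum of $\Pr\{s_i\in E(Z_i)\}$ over all assignments $z\mapsto E(z)$ of lists. By (a), $p_0\le1/q$. We show that
\begin{equation}\label{eq:step}
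p_i\le p_{i-1}+2/q+1/\sqrt q .
\end{equation}

\emph{Before the word.} Let $Z$ be the state of $P_i$ just before $W_i$, and let $G(z)$ be the set of states $s$ with $\Pr\{s_{i-1}=s\mid Z=z\}>q^{-12}$. Then $|G(z)|\le q^{12}$. By (d), $Z$ consists of $Z_{i-1}$ and further bits with at most $2^n/q^{16}$ values. The union of the sets $G(z)$ over these values is a list that depends only on $Z_{i-1}$. Hence $\Pr\{s_{i-1}\in G(Z)\}\le p_{i-1}$. Let $\nu_z$ be the conditional law of $s_{i-1}$ given $Z=z$, restricted to the complement of $G(z)$. It is a spread measure.

\emph{After the word.} Fix an assignment $E(\cdot)$. Call $w$ good for $z$ if it is tame and $\nu_z(f_w^{-1}E(z'))\le1/q$ for each of the at most $2^{M_i}$ states $z'$ of $P_i$. The word $W_i$ is independent of $(s_{i-1},Z)$, so by (b) and a union bound it fails to be good for $Z$ with probability at most $2/q$. Given $Z=z$ and a good $W_i=w$, condition (e) confines $Z_i$ to a set of at most $\sqrt q$ values. The conditional probability that $s_{i-1}\notin G(z)$ and $f_w(s_{i-1})\in E(Z_i)$ is therefore at most $\sqrt q/q$. This proves \eqref{eq:step}.

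\emph{Readout.} Let $\chi^2_v$ be the chi-square divergence of the law of $o_v(s)$, for uniform $s$, from the uniform law on $\{0,1\}^h$. It equals $2^h\Pr\{o_v(s)=o_v(s')\}-1$. By (c) and Markov's inequality, $\chi_V^2\le2^hq^32^{-n}\le q^{-29}$ except with probability $1/q$. By Hoeffding's inequality a Hamming ball of radius $h/4$ has uniform measure at most $e^{-h/8}\le q^{-5}$. For such $V$ its preimage under $o_V$ has density at most $q^{-5}+q^{-29/2}\le q^{-4}$, and so is a list. The outputs of the rival are a function of $(Z_J,V)$, and $V$ is independent of $(s_J,Z_J)$. The probability of agreement is therefore at most
\[
p_J+1/q\ \le\ 4J/\sqrt q\ \le\ q^{-1/3}.
\]
Average over $\xi$.
\end{proof}

\subsection*{2.3\quad Random rules mix}

For a rule $\delta$ and a word $v$ of length $h$, let $o_v(s)$ be the string of outputs that $\delta$ produces on $v$ from the state $s$.

\begin{lemma}[Random rules]\label{lem:random}
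All but a fraction $1/q$ of the rules have the following properties, for every $\ell\le L$ and for $W$ uniform on $\Sigma^\ell$.
\begin{enumerate}[label=(\alph*)]
\item If $m\ell\ge n$, then $\Pr\{\delta_W(0)\in E\}\le1/q$ for every list $E$.
\item If $m\ell\ge M+n$, then $\delta_W$ mixes against $M$ bits.
\item Condition (c) of Lemma~\ref{lem:sweep} holds for $V$ uniform on $\Sigma^h$.
\end{enumerate}
\end{lemma}

The difficulty lies in (b). The measure and the list may depend on $\delta$, and the same table is used at every step, so trajectories are not independent.

\begin{proof}
Let $\delta$ be uniform, and reveal its entries $\delta(s,u)$ as they are needed. Each newly revealed entry is uniform on $S$. In each exploration below, the starting states and all revealed values are \emph{marked}, and a newly revealed entry is a \emph{hit} if its value was already marked. If at most $a$ entries are revealed and at most a fraction $\rho$ of $S$ is ever marked, a union bound over the times of the hits gives
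\begin{equation}\label{eq:hits}
\Pr\{\text{at least }x\text{ hits}\}\le\binom ax\rho^x\le(ea\rho/x)^x .
\end{equation}

\emph{Part (a).} Two distinct words of length $\ell$ can lead from $0$ to the same state only through a hit, which has probability at most $4L^22^{-n}$. Two independent words $W,W'$ are equal with probability at most $2^{-n}$. So $\Pr\{\delta_W(0)=\delta_{W'}(0)\}$ has mean at most $5L^22^{-n}$ over $\delta$. Except with probability $5L^3/q^2$, it is at most $q^22^{-n}$ for every admissible $\ell$. The Cauchy--Schwarz inequality then gives $\Pr\{\delta_W(0)\in E\}\le(|E|q^22^{-n})^{1/2}\le1/q$.

\emph{Part (c).} The $2h+2$ states on the trajectories from $s$ and $s'$ can be coupled with independent uniform states so that the two sequences agree unless two of the independent states coincide. The probability in question therefore has mean at most $2^{-h}+8L^22^{-n}$ over $\delta$. It is at least $2^{-h}$ for every $\delta$. Markov's inequality, applied to the excess, proves (c) except with probability $8L^2/q^2$.

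\medskip
For (b) we establish three properties of $\delta$ and then combine them. A \emph{tree of size $\tau$} is a sequence $v_1,\dots,v_\tau$ of distinct nonempty words, each obtained by appending a letter to an earlier word, its parent, where $v_0$ is the empty word. For $\tau\le2^n$ there are at most $(\tau2^m)^\tau\le2^{2L\tau}$ such trees. The \emph{footprint} of a state $a$ on a tree is $\{\delta_{v_j}(a):0\le j\le\tau\}$. It is \emph{injective} if it has $\tau+1$ elements. Put $K=q^5$ and $R=2^n/q^7$.

\emph{Step 1: most words merge few states.} Call $w$ tame if, for every prefix $v$ of $w$ (including $w$), each state has at most $q$ preimages under $\delta_v$. Fix $v$ of length at most $L$ and $n$ distinct starting states, and reveal their trajectories. The graph of revealed entries on the marked states starts with $n$ components. Only a hit can reduce that number, and then by one. A common endpoint thus requires $n-1$ hits, and by \eqref{eq:hits} it has probability at most $(nL\cdot2nL\,2^{-n})^{n-1}\le(2L^42^{-n})^{n-1}$.

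The expected number of ordered $n$-tuples of distinct states with a common image is therefore at most $(4L^4)^n$. A state with more than $q$ preimages produces at least $(q/2)^n$ such tuples, so one exists with probability at most $(8L^4/q)^n\le2^{-n}$. Sum over prefixes and apply Markov's inequality. Except with probability $qL2^{-n}$, at most a fraction $1/q$ of the words of length $\lfloor L\rfloor$ fail to be tame. Prefixes of tame words are tame, so the same holds at every shorter length.

\emph{Step 2: few disjoint footprints fail to be injective.} We claim that, except with probability $2^{-q}$, no tree of size $q^2$ has $K$ states whose footprints are pairwise disjoint and all non-injective.

Fix the tree and the $K$ states. Explore their footprints one after another, each in the order of the tree. Mark each starting state when its turn comes, abandoning the process if it is already marked, and end each exploration at its first hit. Every entry requested is then new. On the event in question, each exploration ends by hitting one of its own states. Given the earlier explorations, this has probability at most $q^42^{-n}$. The union over trees and sets of states has probability at most
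\[
2^{2Lq^2}\Bigl(\frac{e2^n}K\Bigr)^K\Bigl(\frac{q^4}{2^n}\Bigr)^K=2^{2Lq^2}(e/q)^K\le2^{-q}.
\]

\emph{Step 3: a pruned exploration has few hits.} Fix a set $A$ of $K$ states and a tree of size $\tau\le LR$. Mark $A$, and declare each pair $(a,v_0)$ with $a\in A$ alive. For $j=1,\dots,\tau$ in turn, write $v_j=v'u$ with $u$ a letter. For each $a\in A$ such that $(a,v')$ is alive, taken in a fixed order, reveal $\delta(\delta_{v'}(a),u)$, and declare $(a,v_j)$ alive unless this is a hit.

Distinct alive pairs occupy distinct states, so no entry is requested twice. At most $K\tau$ entries are revealed, and the marked fraction is at most $2KLR/2^n=2L/q^2$. Put
\[
D(\tau)=nK+K\tau q^{-3/2}.
\]
Since $2eLq^{-1/2}\le1/2$, inequality \eqref{eq:hits} shows that at least $D(\tau)$ hits occur with probability at most $2^{-D(\tau)}$. There are at most $2^{nK}$ sets $A$, and $\sum_{\tau\ge1}2^{nK+2L\tau-D(\tau)}\le2^{-q}$. So, except with probability $2^{-q}$, every such exploration has at most $D(\tau)$ hits.

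The exceptional probabilities so far add up to less than $1/q$. From now on $\delta$ is a fixed rule outside all the exceptional events.

\emph{Step 4: counting the steering words.} Fix a spread measure $\nu$ and a list $E$. We claim that fewer than $R$ tame words $w\in\Sigma^\ell$ satisfy $\nu(\delta_w^{-1}E)>1/q$. This gives (b), because $R2^{-m\ell}\le2^{-M}/q$.

Suppose that $\mathcal B$ is a set of $R$ such words. Let $A^\ast$ be the set of states $a$ such that $\delta_w(a)\in E$ for at least a fraction $1/(2q)$ of the words $w\in\mathcal B$. Averaging over $\mathcal B$ gives $\nu(A^\ast)\ge1/(2q)$, and hence $|A^\ast|\ge q^{11}/2$.

Give each nonempty prefix $v$ of a word of $\mathcal B$ a weight $\omega(v)$, the fraction of $\mathcal B$ that begins with $v$. List these prefixes by decreasing weight, breaking ties by increasing length. This is a tree $v_1,\dots,v_\tau$ with $q^2<R\le\tau\le LR$. The weights sum to $\ell$, so $\omega(v_j)\le L/j$.

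Consider footprints on the first $q^2$ words of this tree. These are prefixes of tame words, so a given state lies in the footprints of at most $q(q^2+1)$ states. Each footprint therefore meets those of at most $q(q^2+1)^2\le2q^5$ states, its own included. A greedy choice gives at least $q^6/4\ge2K$ members of $A^\ast$ with pairwise disjoint footprints. By Step~2, some $K$ of them have injective footprints. Let $A$ consist of these.

Run the exploration of Step~3 from $A$ on the whole tree, and let $x_j$ be the number of hits at $v_j$. By the choice of $A$, $x_j=0$ for $j\le q^2$. Step~3, applied to each initial segment of the tree, gives $x_1+\dots+x_j\le D(j)$. A hit at $v_j$ removes a fraction $\omega(v_j)/K$ of the pairs in $A\times\mathcal B$. By summation by parts, the fraction of these pairs that are not alive is at most
\[
\frac LK\sum_{q^2<j\le\tau}\frac{x_j}j\ \le\ \frac{Ln}{q^2}+\frac{L(1+\ln\tau)}{q^{3/2}}\ \le\ \frac{3L^2}{q^{3/2}}\ <\ \frac1{4q}.
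\]
At least a fraction $1/(2q)$ of the pairs end in $E$, since $A\subseteq A^\ast$. Hence more than $KR/(4q)$ alive pairs end in $E$, and their endpoints are distinct. But $KR/(4q)=2^n/(4q^3)>|E|$, a contradiction.
\end{proof}

\subsection*{2.4\quad The test attains the price}

\begin{lemma}[Grouping]\label{lem:group}
Let $k$ and $d$ be as in Theorem~\ref{thm:law}, and let at most $N$ units be arranged in a sequence of blocks of at most $k$ units each. There are unions of initial blocks $\emptyset=P_0\subset\dots\subset P_J$, the last containing all the units, with $|P_i\setminus P_{i-1}|\le n-16r$ and $J\le4N/n$, such that the lengths $\ell_i=\lceil(|P_i|+n)/m\rceil$ satisfy
\begin{equation}\label{eq:length}
\sum_{i=1}^J\ell_i\ \le\ \frac{N^2}{2m(d-16r)}+\frac{6N}m+\frac{4N}n\ \le\ \frac{12N^2}{nm}.
\end{equation}
\end{lemma}

\begin{proof}
Put $n'=n-16r\ge3n/4$. Form groups of consecutive blocks greedily, each as large as possible subject to having at most $n'$ units, and let $P_i$ be the union of the first $i$ groups. Every group but the last has more than $n'-k$ units, and any two consecutive groups together have more than $n'$. So the last $j$ groups contain at least $(j-1)g$ units, where $g=\max\{n'-k,n'/2\}$. Note that $g\ge3n/8$ and $g\ge d-16r\ge n/4$. It follows that $J\le N/g+1\le4N/n$ and
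\[
\sum_{i=1}^J|P_i|\ \le\ N+\sum_{j\ge0}(N-jg)_+\ \le\ 2N+\frac{N^2}{2g}.
\]
Dividing by $m$ and adding $J(n/m+1)$ gives the first inequality in \eqref{eq:length}. The second uses $n,m\le N$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:law}(ii).} Let $\delta$ be as in Lemma~\ref{lem:random}, and take a network in $\HN(k,b)$. It has a set $F$ of at most $b$ units whose deletion leaves no loop larger than $k$. Arrange the strongly connected components of the remainder so that none reads a later one, and append the units of $F$ as blocks of size one. Outside itself, a union of initial blocks reads only units of $F$.

Apply Lemma~\ref{lem:group}. Split the $T_+$ input letters into words $W_0,W_1,\dots,W_J,V$, where $W_i$ has length $\ell_i$ for $i\ge1$ and $V$ has length $h$. This splitting depends on the rival, but it is only a device of the proof. By \eqref{eq:length}, $W_0$ has length at least $N/m\ge n/m$. All lengths are at most $L$, because
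\begin{equation}\label{eq:Tplus}
T_+\le14N^2/(nm)+n\le N^2/2 .
\end{equation}
Lemma~\ref{lem:random} now gives conditions (a)--(c) of Lemma~\ref{lem:sweep}, with $f_w=\delta_w$ and $M_i=|P_i|$. Condition (d) holds by construction. For (e), let $Y_i$ be the record of the states of $F$ at the steps of $W_i$. It has at most $b\ell_i\le3bN/m\le r/2$ bits. The network therefore passes the test with probability at most $q^{-1/3}$. \qed

\subsection*{2.5\quad The amount of feedback}

\begin{theorem}[Width and rate of feedback]\label{thm:amount}
There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $6n\le N\le2^{cn}$ and $m\le N$. For all but a fraction $2^{-cn}$ of the rules:
\begin{enumerate}[label=(\roman*)]
\item if $b\le c\,nm/N$, then $\Rec(\lfloor3n/4\rfloor,b)$ is certified at level $2^{-cn}$ within $14N^2/(nm)+n$ steps;
\item every network of at most $N$ units that reproduces the first $N^2$ outputs on uniform inputs with probability $p\ge C/n$ has $\Fb\ge c\,p\,n^2m/N^2$.
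\end{enumerate}
Conversely, every rule has:
\begin{enumerate}[label=(\roman*),start=3]
\item a twin for all horizons in $\HN(1,b)$, whenever $b\ge24\,nm/N$;
\item a twin for all horizons with at most $N$ units and $\Fb\le16\,n^2m/N^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $r=\lfloor n/64\rfloor$, so that \eqref{eq:par} holds for suitable $c$ and $C$, and let $\delta$ be as in Lemma~\ref{lem:random}. Part (i) is Theorem~\ref{thm:law}(ii) together with \eqref{eq:Tplus}.

\emph{(ii) Lower bound on the rate.} Take an ordering that attains $\Fb$, and apply Lemma~\ref{lem:group} to it with blocks of one unit. For each integer $\sigma$ with $n/m\le\sigma\le H-h-\sum_i\ell_i$, split the beginning of the input into $W_0,\dots,W_J,V$ as before, with $W_0$ of length $\sigma$. By \eqref{eq:length} and \eqref{eq:Tplus} there are at least $H/2$ such $\sigma$.

For each $\sigma$ define a severed process. At a time $t$ within $W_i$, $i\ge1$, the units of $P_i$ are updated jointly from the conditional law that their next state has in the original process, given their own present state and $u_t$. (On conditions of probability zero, choose any law.) All other updates are as in the original network and are drawn independently of this one. The severed process is a rival that satisfies (e) with constant $Y_i$. By Lemma~\ref{lem:sweep} its outputs during $V$ are all correct with probability at most $2^{-r/3}$. For the original process that probability is at least $p$.

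Units of the original network update independently given $(X_t,u_t)$. By the chain rule, the Kullback--Leibler divergence of the original law of inputs and states from the severed law is therefore the sum of the terms $\iota_t(|P_i|)$ over the severed steps. The data-processing inequality gives
\[
\frac{pr}3-1\ \le\ \sum_{i=1}^J\ \sum_{t\text{ within }W_i}\iota_t(|P_i|).
\]
A given time lies within $W_i$ for at most $\ell_i$ values of $\sigma$. Averaging over $\sigma$ and using \eqref{eq:length},
\[
\frac{pr}3-1\ \le\ \frac2H\sum_{i=1}^J\ell_i\sum_{t<H}\iota_t(|P_i|)\ \le\ \frac{24N^2}{nm}\,\Fb .
\]
For $p\ge6/r$ the left side is at least $pr/6$, which proves (ii).

\emph{(iii) A twin with narrow feedback.} Now let $\delta$ be any rule. If $b\ge n$, the rule itself lies in $\HN(1,b)$. Otherwise choose a power of two $\Pi$ with $\lceil n/b\rceil+2\le\Pi\le8n/b$. The twin has a binary clock of period $\Pi$, a buffer for $\Pi$ letters, two registers $A$ and $B$ of $n$ units, an output unit and a set $F$ of $b$ units. Their number is at most $8nm/b+4n\le N$.

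Throughout each period, $B$ holds the state that $\delta$ had at its beginning, and the buffer collects the letters. The set $F$ reads $b$ bits of $B$ at each step, and $A$ copies them from $F$ one step later. After $\lceil n/b\rceil+1$ steps $A$ equals $B$. At the last step of the period $B$ receives the new state, computed from $A$, the buffer and the current letter. The output is computed from the clock, $B$, the buffer and the current letter. Once $F$ is deleted, the order clock, buffer, $A$, $B$, output is feed-forward.

\emph{(iv) A twin with rare feedback.} If $N^2<8nm$, the rule itself has $\Fb\le n\le8n^2m/N^2$. Otherwise use the twin of Theorem~\ref{thm:law}(i) with $d=n$, in which no unit reads a later one. Its horizon is at least $N^2/(8nm)\ge1$. Let $\Pi\ge N^2/(16nm)$ be the largest power of two within that horizon. Run the clock modulo $\Pi$, and at the last step of each period write the new state into register $0$, so that the construction starts again.

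At all other steps, each initial set of units updates as a function of itself and the letter, so $\iota_t(j)=0$. At the last step only the $n$ units of register $0$ depend on later units, so $\iota_t(j)\le n$. Hence $\Fb\le n/\Pi$.
\end{proof}

\subsection*{2.6\quad The polynomial task}
Identify $S$ with the field of $2^n$ elements. The \emph{Horner network} holds $x,y\in S$, initially zero, and has one output unit. A letter is a pair $(a,e)\in S\times\{0,1\}$. The output unit takes the value of the inner product modulo two of the bit strings $x$ and $a$, and the state is updated by
\[
(x,y)\mapsto(x,\ yx+a)\quad\text{if }e=0,\qquad\qquad(x,y)\mapsto(yx+a,\ 0)\quad\text{if }e=1 .
\]

\begin{theorem}[An explicit certificate]\label{thm:explicit}
There are absolute constants $c,C>0$ such that, for $n\ge C$ and $2n<N\le2^{cn}$, there is a single trial of $O(N^2/n^2+n)$ steps with the following properties.
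\begin{enumerate}[label=(\roman*)]
\item It is a certificate of level $2^{-cn}$ for $\Rec(\lfloor3n/4\rfloor,b)$, for every $b\le cn^2/N$.
\item The Horner network always passes. If $N\ge n^{3/2}$, the length of the trial is within a constant factor of the price at that network.
\item For every fixed $0<\eta<1/4$, a network of $O(n)$ units, each of which flips its value with probability $\eta$ at every step, passes with probability $1-2^{-\Omega(n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $r=\lfloor n/64\rfloor$, $t=\lceil N/r\rceil$ and $J=\lceil4N/n\rceil$. All field elements in the input are independent and uniform. The word $W_0$ is one letter with $e=1$. Each of $W_1,\dots,W_J$ has $t$ letters, of which only the last has $e=1$. The word $V$ has $h$ letters with $e=0$. The claim is asserted if three quarters of the outputs during $V$ are correct.

\emph{(i) Level.} We apply Lemma~\ref{lem:sweep} with $s_i$ the value of $x$ after $W_i$. Since $s_0$ is uniform, (a) holds. The map $o_V$ is a uniform linear map to $\{0,1\}^h$, so (c) holds. For $i\ge1$, $s_i=f(s_{i-1})$ with $f$ a uniform polynomial of degree below $t$, whose values at any $t$ distinct points are independent and uniform.

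We use the standard moment argument for such maps (compare ref.~\cite{tv}). Let $\nu$ be spread and $E$ a list. Then
\[
\E\,\nu(f^{-1}E)^t\ \le\sum_{z_1,\dots,z_t\in S}\nu(z_1)\cdots\nu(z_t)\,q^{-4|\{z_1,\dots,z_t\}|}\ \le\ (q^{-4}+tq^{-12})^t ,
\]
because each $z_j$ either is new, and contributes a factor $q^{-4}$, or lies in a set of mass at most $tq^{-12}$. By Markov's inequality,
\[
\Pr\{\nu(f^{-1}E)>1/q\}\le(2q^{-3})^t\le q^{-2t}\le2^{-N}/q .
\]
So (b) holds with $M_i=N$ and every word tame. Choose the sets $P_i$ and the variables $Y_i$ as in Section~2.4, repeating the full set of units if fewer than $J$ sets are obtained. Condition (e) holds as soon as $bt\le r/2$, which follows from $b\le r^2/(4N)$.

\emph{(ii) Optimality.} The Horner network is a rule with $2n+1$ units and $n+1$ input lines. Theorem~\ref{thm:law}(i) gives it a feed-forward twin for a horizon of order $N^2/n^2$, and $N^2/n^2\ge n$.

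\emph{(iii) Noise.} By the coding theorem for the binary symmetric channel \cite{gallager}, for fixed $\eta<1/2$ there is a binary code with $2^{2n}$ codewords of length $O(n)$ whose decoder fails with probability at most $2^{-n}$ on every codeword. Store $(x,y)$ as a codeword. Each unit decodes the present state, applies the update and computes its own bit of the new codeword before its noise acts. The output unit decodes in the same way. Over the $T$ steps of the trial, some decoding fails with probability at most $T2^{-n}$. More than a quarter of the last $h$ outputs are flipped with probability at most $\exp\{-2(1/4-\eta)^2h\}$.
\end{proof}

\subsection*{2.7\quad Where the square law ends}
The following is a streaming form of the familiar balanced composition of transition maps \cite{liu}. It shows that the price becomes exponential in $N/(n2^n)$, so that some condition of the form $N\le2^{O(n)}$ is needed in Theorem~\ref{thm:law}.

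\begin{proposition}\label{prop:huge}
For every $J\ge1$, every rule has a feed-forward twin with $J(n2^n+1)+1$ units for horizon $2^J-1$.
\end{proposition}

\begin{proof}
Use a $J$-bit clock and levels $0,\dots,J-1$, each holding the table of a map $S\to S$ in $n2^n$ units. At time $t$ let $i$ be the position of the lowest zero bit of $t$. Level $i$ receives the map obtained by applying levels $i-1,\dots,0$ in turn and then the current letter. The other levels are unchanged. By induction, the levels at the nonzero bits of $t$, from highest to lowest, hold the maps of consecutive segments that make up the first $t$ letters. The output unit applies them to $0$, followed by the current letter. Each unit of a level reads only itself, the clock and lower levels.
\end{proof}

\subsection*{2.8\quad Borrowed tools and new results}
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}p{0.21\linewidth}XX@{}}
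\toprule
Result & Earlier ideas used & Added here\\
\midrule
Twins (Theorems \ref{thm:law} and \ref{thm:amount}) & unfolding and pipelines \cite{doerig,source,zubic} & reuse and overlap of registers, attaining the optimal horizon\\
Sweep (Lemma \ref{lem:sweep}) & pointer chasing \cite{nw,zubic}; bounded storage and leakage \cite{maurer,nz,dp} & nearly $n$ arbitrary units eliminated per word, at the input length that the twins match\\
Random rules (Lemma \ref{lem:random}) & two-source extraction by random functions \cite{cg} & mixing by one table reused at every step, with a count of steering words independent of their length\\
Amount of feedback (Theorem \ref{thm:amount}) & transfer entropy \cite{schreiber}; change of measure & the orders $nm/N$ and $n^2m/N^2$, with matching twins\\
Explicit task (Theorem \ref{thm:explicit}) & moments of polynomial hashes \cite{tv}; channel coding \cite{gallager} & a certificate of large, robust loops at the optimal order of cost\\
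\bottomrule
\end{tabularx}
\end{center}

\end{document}
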